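# Counterexamples to all non-degenerate limit laws for symmetric statistics of $K$-tuplewise independent and identically distributed random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem is known to fail when mutual independence is weakened to $K$-tuplewise independence. We show that the same happens to every non-degenerate limit law of symmetric statistics. Let $F$ be any probability distribution on a standard Borel space, and let $T_n$ be symmetric statistics which converge in law to a non-degenerate limit $\nu$ under independent sampling from $F$. For each $K\ge2$, we construct a $K$-tuplewise independent sequence with marginal $F$ under which $T_n$ does not converge in law to $\nu$. If replacing one observation has an asymptotically negligible effect on $T_n$, the sequence can be chosen strictly stationary and Bernoulli. In both cases, the limiting probability $p$ of a prescribed continuity set is exceeded by at least $(p(1-p)/K)^{80K}$ along a subsequence. As a universal bound, this is optimal up to absolute constants in the base and the exponent. In particular, the central limit theorem has Bernoulli counterexamples for every $K$ and every non-degenerate marginal with finite variance.

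*MSC:* 60F05; 60G10, 62E20.

## 1 Introduction

Let $\xi=(\xi_i)_{i\in\mathbb Z}$ be mutually independent random variables with a common distribution $F$. A large part of classical statistics rests on results of the form
$$
T_n(\xi_1,\dots,\xi_n)\xrightarrow[n\to\infty]{\text{law}}\nu . \tag{1.1}
$$
Here the statistics $T_n$ are *symmetric*, that is, invariant under permutations of the observations, and $\nu$ is not a point mass. The first example is the Lindeberg–Lévy central limit theorem, where $T_n$ is the standardized sum $S_n$. Others are the stable and extreme value limit theorems, and the limit laws of the Kolmogorov–Smirnov, Student and Pearson statistics. We ask whether any such result remains true under the following weaker hypothesis.

**Definition 1.1.** For an integer $K\ge2$, a family of random variables is called *$K$-tuplewise independent* if each of its subfamilies with at most $K$ members is mutually independent.

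For the central limit theorem, this question has a long history.

- Janson [9] gave stationary pairwise independent counterexamples, and Pruss [14] gave non-stationary ones for every $K$.
- Bradley and Pruss [6] obtained stationary counterexamples for every $K$, and Weakley [16] made them mixing. These constructions change signs and use symmetric marginals.
- Avanzi et al. [1] and Boglioni Beaulieu et al. [3] covered most marginals for $K=2$ and $K=3$, respectively. Raič [15] removed their remaining restriction on the marginal.
- Following a suggestion of Aaronson and Weiss, Bradley [5] found a two-valued counterexample for $K=5$ which is *Bernoulli*, that is, isomorphic to a Bernoulli shift. Such a sequence is mixing and is a stationary coding of independent random variables. He left the case $K\ge6$ open.

Boglioni Beaulieu et al. [3] point to a broader question: which of the basic theorems of mathematical statistics fail under tuplewise independence, and by how much? Benjamini, Gurel-Gurevich and Peled [2] study a version of it for a number of particular functions of $n$ bits, allowing a different joint law for each $n$.

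We show that every theorem of the form (1.1) fails, for every $K$ and every marginal. Throughout, $F$ is a distribution on a standard Borel space $\mathcal X$, and the $T_n$ are measurable maps from $\mathcal X^n$ to a separable metric space. For stationary counterexamples, we need one further assumption.

**Condition 1.2.** The distance between $T_n(\xi_1,\xi_2,\dots,\xi_n)$ and $T_n(\xi_0,\xi_2,\dots,\xi_n)$ tends to zero in probability.

This holds, for instance, for sums with norming constants tending to infinity, for normalized maxima and for the Kolmogorov–Smirnov statistic.

Our starting point is the Hoeffding decomposition (see [8]). Any bounded symmetric function $f$ of $n$ variables can be written as
$$
f(\xi_1,\dots,\xi_n)=\sum_{S\subseteq\{1,\dots,n\}}\varphi_{|S|}(\xi_S), \tag{1.2}
$$
where $\varphi_k$ is symmetric and integrates to zero in each argument. The variables $\varphi_{|S|}(\xi_S)$ belonging to distinct sets $S\subset\mathbb Z$ are orthogonal. Put $W_k(f):=\binom nk\|\varphi_k\|_2^2$, so that $\operatorname{Var}f=\sum_{k\ge1}W_k(f)$.

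The expectations of the terms with $|S|\le K$ are determined by $K$-tuplewise independence. The next assertion says that for a symmetric event, the remaining terms are never negligible. Its proof is given in Section 4.

**Proposition 1.3.** *Let $K\ge1$ and $n>2K^2$. For any $F$ and any symmetric measurable $f\colon\mathcal X^n\to\{0,1\}$ with mean $p$,*
$$
\sum_{k>K}W_k(f)\ \ge\ w_K(p):=\left(\frac{p(1-p)}{(3K)^6}\right)^{2K+1}.
$$

Our main result is as follows.

**Theorem 1.4.** *Let $K\ge2$, and let $T_n$ be symmetric statistics satisfying (1.1). Let $B$ be a Borel set with $\nu(\partial B)=0$ and $p:=\nu(B)\in(0,1)$.*

*(a) There exists a $K$-tuplewise independent sequence $X_1,X_2,\dots$ with marginal $F$, such that*
$$
\limsup_{n\to\infty}\mathbb P\bigl(T_n(X_1,\dots,X_n)\in B\bigr)\ \ge\ p+\varepsilon,
\qquad \varepsilon:=\left(\frac{p(1-p)}K\right)^{80K}. \tag{1.3}
$$

*(b) Under Condition 1.2, it can be chosen as part of a strictly stationary, Bernoulli, $K$-tuplewise independent sequence $(X_i)_{i\in\mathbb Z}$.*

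*For fixed $F$ and $K$, one sequence can serve countably many pairs $((T_n),B)$ simultaneously, provided that each pair satisfies the hypotheses of the respective part.*

Every non-degenerate $\nu$ admits such a set $B$, and (1.3) rules out convergence in law to $\nu$. Taking $T_n=S_n$, we obtain the following.

**Corollary 1.5.** *For every $K\ge2$ and every distribution $F$ on $\mathbb R$ with finite positive variance, there is a strictly stationary, Bernoulli, $K$-tuplewise independent sequence with marginal $F$ whose standardized sums do not converge in law to the standard normal distribution.*

In particular, finite-valued Bernoulli counterexamples exist for all $K\ge6$. For $K\ge4$, "Bernoulli" cannot be replaced by "strongly mixing" in Rosenblatt's sense, because the central limit theorem then holds [5, Section 1]. Bradley also asks for a causal coding and a trivial double tail $\sigma$-field, which we do not address.

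**Remark 1.6.** The form of the bound (1.3) cannot be improved. Let $F$ be uniform on $[0,1]$, let $T_n=n\min_{i\le n}\xi_i$ and $B=(-\infty,\lambda]$, with $p=1-e^{-\lambda}\le1/2$. Under any $K$-tuplewise independent law with this marginal, $\mathbb P(T_n\in B)$ lies between the same two Bonferroni sums, of orders $K-1$ and $K$. These differ by at most $\lambda^K/K!\le(8p(1-p)/K)^K$.

**Remark 1.7.** Our conclusion concerns a subsequence. In that respect, it is weaker than the results for sums in [5, 6], where no subsequence has a normal limit, and in [15], where the whole sequence has a non-normal limit.

For general statistics, convergence to a different limit cannot be required. Let $F$ be standard normal and $c_k:=k^{-1/4}\{k\sqrt2\}$, with braces denoting the fractional part. For $n\ge2$, put $T_n:=(-1)^n\operatorname{sgn}(S_n-c_{\lfloor n/2\rfloor})$, where $\operatorname{sgn}0=1$. Then Condition 1.2 holds and $\nu$ is uniform on $\{-1,1\}$.

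Under pairwise independence, $\|S_{n+1}-S_n\|_2=O(n^{-1/2})$, whereas $|c_{k+i}-c_k|$ is of order $k^{-1/4}$ for fixed $i\ge1$. Hence the events $A_k$ that $c_k$ lies between $S_{2k}$ and $S_{2k+1}$ satisfy $\mathbb P(A_k\cap A_{k+i})\to0$. This forces $\liminf_k\mathbb P(A_k)=0$. Outside $A_k$, we have $T_{2k+1}=-T_{2k}$, so $\nu$ is the only possible limit of the whole sequence.

The proof of Theorem 1.4 is completed at the end of Section 3. Most of the work goes into part (b), where all windows of length $n$ must be biased at once. We use the parity device of [14, 6, 5]: one can bias the product of $K+1$ random signs and keep any $K$ of them independent and uniform. Here, however, the signs decide whether blocks of observations *exchange places*, so nothing is required of $F$.

The component of order $k$ in (1.2) reacts to exchanges of blocks of length about $n/k$. Since the variance may be spread over arbitrarily many such scales, we act on all of them and prove an estimate which does not depend on their number.

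## 2 Construction of rearrangement

Fix $K\ge2$ and put
$$
d:=K+2,\qquad b:=2d-1,\qquad \kappa:=(10d)^{-2d-2}.
$$
Intervals of positions are understood as sets of integers.

Let $N$ be a power of $b$ and $J:=(0,N]$. A *node* is an interval $(u,u+b^i]\subseteq J$, where $i\ge1$ and $b^i$ divides $u$. There are fewer than $N$ nodes. Each node $I$ splits into $b$ intervals of equal length, its *children* $I_0,\dots,I_{2K+2}$, listed from left to right. Attach to $I$ the signs $\eta_{I,0},\dots,\eta_{I,K}\in\{-1,1\}$ and their product $\chi_I$.

The collection $\eta$ of all signs rearranges a sequence $y$ as follows. Go through the nodes from the longest to the shortest. At the node $I$, exchange the current contents of $I_a$ and $I_{a+d}$ by translation whenever $\eta_{I,a}=-1$. The middle child $I_{K+1}$ stays in place at this step, and positions outside $J$ are never affected. Denote the result by $y^\eta$. We use two properties of this procedure.

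**(P1)** The term which ends at position $s\in J$, and the set of terms which end to the left of it, depend only on the signs of the nodes containing $s$.

Indeed, the exchanges at all other nodes can be postponed to the end, and each of them takes place on one side of $s$.

**(P2)** The original position of the term which ends at $s$ is determined by a fixed family of signs, with at most one from each node.

To see this, undo the exchanges starting from the shortest nodes. On reaching a node $I\ni s$, the term is still in the child of $I$ which contains $s$. Only the sign governing this child matters.

Write $\mathbb E_\eta$ for the expectation over independent uniform signs. Call a family $\Phi=(\Phi_s)_{s\in J}$ of real functions of $\eta$ *adapted* if $\Phi_s$ depends only on the signs of the nodes containing $s$. For such a family, define
$$
\Phi_I:=\frac1{|I|}\sum_{s\in I}\Phi_s,\qquad
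h_I:=\mathbb E_\eta\bigl[\chi_I\Phi_I\bigm|\mathcal F_I\bigr],\qquad
v(\Phi):=\sum_{I\text{ node}}\frac{|I|}N\,\mathbb E_\eta h_I^2,
$$
where $\mathcal F_I$ is generated by the signs of the nodes strictly containing $I$.

Regard $\Phi$ as a function of $(s,\eta)$, with $s$ uniform on $J$. For each node $I$, the functions $\mathbf 1(s\in I)\chi_I\psi$ with $\mathcal F_I$-measurable $\psi$ form a subspace. These subspaces are orthogonal to each other and to the constants. The projection of $\Phi$ onto the subspace of $I$ is $\mathbf 1(s\in I)\chi_Ih_I$. Consequently,
$$
\sqrt v\text{ is a seminorm},\qquad v(\Phi)\le\operatorname{Var}_{s,\eta}\Phi_s(\eta). \tag{2.1}
$$
If $\Phi$ takes values in $[0,1]$, then $v(\Phi)\le1/4$ and $|h_I|\le1/2$.

**Lemma 2.1.** *Let $\Phi$ be adapted with values in $[0,1]$. Then*
$$
\rho_\Phi:=\prod_{I\text{ node}}(1+h_I\chi_I)
$$
*is a probability density, bounded by $2^N$, with respect to the uniform law of $\eta$. Under this density, any family of signs with at most $K$ members from each node is independent and uniform. Moreover,*
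$$
\mathbb E_\eta[\rho_\Phi\Phi_J]\ \ge\ \mathbb E_\eta\Phi_J+v(\Phi)^2. \tag{2.2}
$$

*Proof.* Clearly, $0\le\rho_\Phi\le2^N$. Let $\psi$ be a function of a family of signs as in the statement. Expand $\rho_\Phi$ and consider a term $\prod_{I\in\mathcal I}h_I\chi_I$ with $\mathcal I\ne\emptyset$. Choose a shortest node $I\in\mathcal I$ and a sign $\eta_{I,a}$ on which $\psi$ does not depend. In the product of this term with $\psi$, the chosen sign occurs only in $\chi_I$, so the product has mean zero. Thus $\mathbb E_\eta[\rho_\Phi\psi]=\mathbb E_\eta\psi$, which proves everything except (2.2).

We prove (2.2) by induction on $N$, the case $N=1$ being trivial. Fix the signs $\omega$ of the node $J$. The restriction of $\Phi$ to each child of $J$ is then an adapted family on that child. Let $z(\omega)$ be the average of the values of $v$ over these $b$ families. Put $m:=\mathbb E_\eta z$, $\delta:=z-m$ and $h:=h_J$, which is a constant. Then
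$$
v(\Phi)=h^2+m\le\tfrac14 .
$$

The density $\rho_\Phi$ is the product of $1+h\chi_J$ and the densities of the $b$ restricted families. The induction hypothesis and the convexity of the square therefore give
$$
\mathbb E_\eta[\rho_\Phi\Phi_J]
\ge\mathbb E_\eta\Bigl[(1+h\chi_J)\bigl(\mathbb E_\eta[\Phi_J\mid\omega]+z^2\bigr)\Bigr]
=\mathbb E_\eta\Phi_J+h^2+\mathbb E_\eta\bigl[(1+h\chi_J)z^2\bigr].
$$
Since $1+h\chi_J\ge1/2$, we have
$$
\mathbb E_\eta\bigl[(1+h\chi_J)z^2\bigr]\ \ge\ m^2-2m|h|\,\|\delta\|_2+\tfrac12\|\delta\|_2^2\ \ge\ m^2-2m^2h^2 .
$$
Finally, $1-2m^2\ge1/2\ge h^2+2m$. Hence $h^2+m^2-2m^2h^2\ge(h^2+m)^2=v(\Phi)^2$. ∎

Next, we show that $v$ detects almost all high-order components of a symmetric function evaluated on sliding windows.

**Lemma 2.2.** *Let $Y_i$, $i\in\mathbb Z$, be independent and identically distributed, and let $f$ be a bounded symmetric function of $M$ such variables. Let $N$ be the largest power of $b$ not exceeding $M$. Then the random family*
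$$
\Phi_s(\eta):=\tfrac12\Bigl[f\bigl(Y^\eta_{(s-M,s]}\bigr)+f\bigl(Y^\eta_{(s,s+M]}\bigr)\Bigr],\qquad s\in J, \tag{2.3}
$$
*is adapted, and*
$$
\mathbb E\,v(\Phi)\ \ge\ \kappa\sum_{d\le k\le M/(4d)}W_k(f).
$$

*Proof.* Adaptedness follows from (P1), the symmetry of $f$ and $N\le M$.

Fix a node $I=(u,u+b\lambda]$. For any values of their signs, the exchanges at the nodes strictly containing $I$ preserve the law of $Y$. Those at the nodes disjoint from $I$ do not affect $\Phi_I$. In computing $\mathbb E\,\mathbb E_\eta h_I^2$, we may therefore perform only the exchanges at the nodes contained in $I$. Let $\pi$ be the resulting map from original to final positions. By (1.2) and orthogonality,
$$
\mathbb E\,\mathbb E_\eta h_I^2=\sum_{|S|\le M}c_I(S)^2\,\|\varphi_{|S|}\|_2^2, \tag{2.4}
$$
where
$$
c_I(S):=\frac1{2|I|}\sum_{s\in I}\mathbb E_\eta\Bigl[\chi_I\Bigl(\mathbf 1\bigl(\pi S\subseteq(s-M,s]\bigr)+\mathbf 1\bigl(\pi S\subseteq(s,s+M]\bigr)\Bigr)\Bigr].
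$$

Suppose that $2d\lambda\le M$. Call a subset $S$ of $(u+b\lambda-M,\,u+b\lambda]$ *good* if it has

- exactly one point in each of the $d$ intervals $(u-\lambda,u],I_0,\dots,I_K$, and
- no point in the $d$ intervals $I_{K+1},\dots,I_{2K+2}$.

Let $S$ be good. The second indicator in $c_I(S)$ vanishes, because $S$ has a point to the left of $I$. The first one equals $\prod_{a=0}^K\mathbf 1(\max\pi(S\cap I_a)\le s)$. These factors depend on disjoint families of signs, so
$$
c_I(S)=\frac1{2|I|}\sum_{s\in I}\prod_{a=0}^K\mathbb E_\eta\Bigl[\eta_{I,a}\,\mathbf 1\bigl(\max\pi(S\cap I_a)\le s\bigr)\Bigr].
$$
The set $\pi(S\cap I_a)$ lies in $I_a$ if $\eta_{I,a}=1$, and in $I_{a+d}$ otherwise. Hence every factor is non-negative, and it equals $1/2$ when $s$ is in the middle child. It follows that
$$
c_I(S)\ge\frac1{b\,2^d}. \tag{2.5}
$$

Now let $d\le k\le M/(4d)$, and choose $\lambda$ as the largest power of $b$ with $\lambda\le M/(4dk)$. Then $b\lambda\le2d\lambda\le M$, so the nodes of length $b\lambda$ exist and partition $J$. For each of them, the number of good sets of size $k$, divided by $\binom Mk$, equals
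$$
\lambda^d\,\frac{k(k-1)\cdots(k-d+1)}{M(M-1)\cdots(M-d+1)}\cdot\frac{\binom{M-2d\lambda}{k-d}}{\binom{M-d}{k-d}} .
$$
The last ratio is the probability that a uniform $(k-d)$-subset of an $(M-d)$-set avoids $2d\lambda-d$ given points. It is thus at least $1-2d\lambda k/M\ge1/2$. Also, $k(k-1)\cdots(k-d+1)\ge k^dd!/d^d\ge(k/e)^d$ and $\lambda k/M\ge1/(4db)$. The displayed expression is therefore at least $\frac12(4edb)^{-d}$.

By (2.4) and (2.5), the sets of size $k$ contribute to $\mathbb E\,v(\Phi)$ at least
$$
\frac{W_k(f)}{2b^2(16edb)^d}\ \ge\ \kappa\,W_k(f).
$$
Summation over $k$ completes the proof. ∎

## 3 Construction of sequences

With $T_n$, $B$, $p$ and $\varepsilon$ as in Theorem 1.4, put $f_n:=\mathbf 1(T_n\in B)$ and $p_n:=\mathbb Ef_n(\xi_1,\dots,\xi_n)$. Then $p_n\to p$. We shall use the inequalities
$$
(2e)^{-K}w_K(p)>\varepsilon,\qquad \gamma:=\frac{\bigl(\kappa\,w_{K+1}(p)\bigr)^2}{6b}>\varepsilon . \tag{3.1}
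$$
To check them, let $x:=K/(p(1-p))\ge4K\ge8$. Then $w_K(p)\ge w_{K+1}(p)\ge x^{-8(2K+3)}\ge x^{-28K}$ and $\kappa\ge x^{-10K}$, while $6b\le x^K$ and $2e\le x$. Both left-hand sides in (3.1) are thus at least $x^{-77K}$.

Part (a) of the theorem needs only the following perturbation of a single sample.

**Lemma 3.1.** *Let $n>2K^2$, and let $f\colon\mathcal X^n\to\{0,1\}$ be symmetric with mean $q$. There is a $K$-tuplewise independent law on $\mathcal X^n$ with marginal $F$ and density at most $2$ with respect to $F^n$, under which $f$ has mean at least $q+(2e)^{-K}w_K(q)$.*

*Proof.* Colour the indices independently and uniformly with the colours $0,\dots,K$. Let $A_a$ be the operator which integrates out the variables of colour $a$. Define $u$ as the average over all colourings of
$$
2^{-K}\prod_{a=0}^K(\mathrm{Id}-A_a)f .
$$
The expanded product has $2^K$ terms of each sign, so $|u|\le1$.

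The product of operators retains exactly those terms of (1.2) for which $S$ contains all the colours. Hence $u$ is orthogonal to every bounded function of at most $K$ variables, and $(1+u)\,dF^n$ is a $K$-tuplewise independent law with marginal $F$.

A set with more than $K$ elements contains all the colours with probability at least $(K+1)!/(K+1)^{K+1}\ge e^{-K}$. Therefore, $\int fu\,dF^n\ge(2e)^{-K}\sum_{k>K}W_k(f)$, and Proposition 1.3 applies. ∎

For part (b), assume Condition 1.2. It implies that
$$
\iota_n:=\mathbb P\bigl(f_n(\xi_1,\xi_2,\dots,\xi_n)\ne f_n(\xi_0,\xi_2,\dots,\xi_n)\bigr)\longrightarrow0 .
$$
Indeed, if the two indicators differ while the two statistics are within distance $\delta$, then $T_n$ is within distance $\delta$ of both $B$ and its complement. The closed sets described in this way decrease to $\partial B$ as $\delta\downarrow0$, so the portmanteau theorem applies. By symmetry, any two $n$-element sets $D,D'\subset\mathbb Z$ satisfy
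$$
\mathbb P\bigl(f_n(\xi_D)\ne f_n(\xi_{D'})\bigr)\le|D\setminus D'|\,\iota_n . \tag{3.2}
$$

We now define a random transformation of two-sided sequences, which we call a *shuffle*. It depends on positive integers $\ell$ and $M$. Put $n:=M\ell$, let $N$ be the largest power of $b$ not exceeding $M$, and put $L:=(2M+N)\ell$. The shuffle uses *noise* $(U_t,V_t)$, $t\in\mathbb Z$. These pairs are uniform on $[0,1]^2$, independent of each other and of the input.

A *block* $[t,t+L)$ starts at each $t$ such that $U_t>U_{t'}$ whenever $0<|t'-t|<L$. The blocks are disjoint, and each site starts a block with probability $1/(2L-1)$. Divide every block into *cells* of length $\ell$, numbered $1-M,\dots,N+M$. The cells $1,\dots,N$ form its *centre*.

For $y_0,\dots,y_M\in\mathcal X^\ell$, consider all samples consisting of the entries of $y_1,\dots,y_{M-1}$ together with $\ell$ of the $2\ell$ entries of $y_0$ and $y_M$. Let $g(y_0,\dots,y_M)$ be the minimum of $f_n$ over these samples. Given a block starting at $t$, let $y_i$ be the content of its $i$-th cell and put
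$$
\Psi_s(\eta):=\tfrac12\Bigl[g\bigl(y^\eta_{[s-M,s]}\bigr)+g\bigl(y^\eta_{[s,s+M]}\bigr)\Bigr],\qquad s\in J. \tag{3.3}
$$
This family is adapted by (P1). Use $V_t$ to draw $\eta$ with density $\rho_\Psi$, and replace $y$ by $y^\eta$. Do this in every block, leaving the other terms unchanged.

The shuffle commutes with joint shifts of the input and the noise. It permutes the terms, moving each by at most $L$. The output at any site is a function of the input and the noise within distance $2L$.

**Lemma 3.2.** *Assume Condition 1.2, and let $Z$ be the output of the shuffle with input $\xi$.*

*(i) The shuffle maps every $K$-tuplewise independent input with marginal $F$ to an output with the same properties.*

*(ii) Any $\ell$ consecutive terms of $Z$ have the law $F^\ell$.*

*(iii) There is a jointly stationary coupling of $Z$ with a copy $\xi'$ of $\xi$, such that $\mathbb P(Z_0\ne\xi'_0)\le\ell^{-1/2}$.*

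*(iv) Fix $\ell$ and an integer $R$ with $1\le R\le\ell/4$. Let $G$ be the minimum of $f_n(Z_D)$ over all $n$-element sets $D$ with $(R,n-R]\subseteq D\subseteq(-R,n+R]$. Then*
$$
\liminf_{M\to\infty}\mathbb EG\ \ge\ p+\gamma-\frac{4R}\ell .
$$

*Proof.* (i) and (ii). Condition on $U=(U_t)$, and consider a finite set of sites which meets at most $K$ central cells. By (P2), the original positions of the terms ending at these sites are determined by at most $K$ signs from each node of each block. By Lemma 2.1, these signs are independent and uniform given the input. The original positions are therefore independent of the input, and they are distinct. This proves (i). It also proves (ii), because $\ell$ consecutive sites meet at most two central cells.

(iii) Given $U$, the contents of the blocks of $Z$ and the terms outside them are independent. Every fixed rearrangement preserves $F^L$, and $\rho_\Psi\le2^N$. Hence the law $\mu$ of one block has density at most $2^N$ with respect to $F^L$, and its relative entropy $H$ is at most $N$.

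Marton's inequality [4, Theorem 8.2] provides a coupling of $\mu$ with the product measure $F^L$ in which the squared disagreement probabilities of the coordinates sum to at most $H/2$. By the Cauchy–Schwarz inequality, the expected number of disagreements is at most $\sqrt{LN}\le L\ell^{-1/2}$. Use this coupling independently in all the blocks, and put $\xi'_i=Z_i$ elsewhere. Since blocks start with intensity $1/(2L-1)\le1/L$, assertion (iii) follows.

(iv) First, consider a single block, whose cells initially have the law $F^\ell$. Regard $f_n$ as a symmetric function $f$ of $M$ cells, and let $\Phi$ be given by (2.3). Resampling one cell changes $f$ by a quantity with second moment
$$
2\sum_k\frac kM\,W_k(f)\le\ell\iota_n,
$$
where we used (1.2) and (3.2). Thus $\sum_{k>M/(4d)}W_k(f)\le2d\ell\iota_n$. Apply Lemma 2.2, together with Proposition 1.3 for $K+1$ and the marginal $F^\ell$. For large $M$, this gives
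$$
\mathbb E\,v(\Phi)\ge\kappa\bigl(w_{K+1}(p_n)-2d\ell\iota_n\bigr). \tag{3.4}
$$

Put $\theta:=4^\ell\ell\iota_n$, which tends to zero as $M\to\infty$. For each fixed $\eta$, the rearranged cells are again independent with law $F^\ell$. So $0\le\Psi_s\le\Phi_s\le1$, and (3.2) with a union bound gives $\mathbb E\,\mathbb E_\eta(\Phi_s-\Psi_s)\le\theta$. By (2.1) and Minkowski's inequality,
$$
\sqrt{\mathbb E\,v(\Psi)}\ge\sqrt{\mathbb E\,v(\Phi)}-\sqrt\theta . \tag{3.5}
$$
Moreover, Lemma 2.1 and Jensen's inequality yield
$$
\mathbb E\,\mathbb E_\eta[\rho_\Psi\Psi_J]\ \ge\ p_n-\theta+\bigl(\mathbb E\,v(\Psi)\bigr)^2. \tag{3.6}
$$

Now condition on $U$, and distinguish three cases according to the position of the intervals $C_-:=(-R,R]$ and $C_+:=(n-R,n+R]$.

*Case 1: neither interval meets a centre.* Every centre is then contained in $(R,n-R]$ or disjoint from $(-R,n+R]$. Hence $G$ does not change when $Z$ is replaced by $\xi$. By (3.2), $\mathbb E[G\mid U]\ge p_n-\theta$.

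*Case 2: one of the intervals lies within a central cell.* If $C_+$ lies in cell $s\in J$, then $C_-$ lies in cell $s-M$ of the same block, which is not central. In this event, $G$ is at least the first value of $g$ in (3.3). Similarly, if $C_-$ lies in cell $s\in J$, then $G$ is at least the second value.

These $2N$ events are disjoint and determined by $U$, and each has probability $(\ell-2R+1)/(2L-1)$. The conditional expectation of $G$ given Case 2 is therefore at least the left-hand side of (3.6). Since $\ell\ge4R$ and $L\le3M\ell\le3bN\ell$, Case 2 has probability at least $1/(6b)$.

*Case 3: otherwise.* One of the two intervals then straddles a boundary of a central cell. These boundaries have intensity $(N+1)/(2L-1)\le1/\ell$, so Case 3 has probability at most $4R/\ell$.

Using $G\ge0$ in the last case, we obtain
$$
\mathbb EG\ \ge\ p_n-\theta-\frac{4R}\ell+\frac{(\mathbb E\,v(\Psi))^2}{6b}.
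$$
Assertion (iv) now follows from (3.4) and (3.5). ∎

The gain $\gamma$ does not depend on $\ell$, because Proposition 1.3 is uniform in the marginal. This allows us to compose infinitely many shuffles.

*Proof of Theorem 1.4.* List the given pairs $((T_n),B)$ so that each occurs infinitely often. At step $j$, the symbols $f_n$, $p$, $\varepsilon$ and $\gamma$ refer to the $j$-th pair in the list. It suffices to construct $X$ and integers $n_j\to\infty$ with
$$
\mathbb Ef_{n_j}(X_1,\dots,X_{n_j})\ge p+\varepsilon\qquad\text{for every }j. \tag{3.7}
$$

(a) Put $n_0:=0$ and $m:=n_{j-1}$. Suppose that $X':=(X_1,\dots,X_m)$ is already defined, is $K$-tuplewise independent with marginal $F$, and has a bounded density with respect to $F^m$.

For $n>m$ and $x\in\mathcal X^m$, the function $f_n(x,\cdot)$ is symmetric. Denote its mean by $q_n(x)$. By (1.2), $q_n$ has mean $p_n$ and variance at most $m/n$ under $F^m$. Hence $q_n(X')\to p$ in probability.

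Given $X'=x$, draw the next $n-m$ terms from the law which Lemma 3.1 assigns to $f_n(x,\cdot)$. Its density is jointly measurable by the explicit formula. Any $K$ of the new terms are mutually independent and jointly independent of $X'$. So the extended vector is again $K$-tuplewise independent with marginal $F$, and it has a bounded density. The mean of $f_n$ under its law is at least
$$
\mathbb E\Bigl[q_n(X')+(2e)^{-K}w_K\bigl(q_n(X')\bigr)\Bigr]\xrightarrow[n\to\infty]{}p+(2e)^{-K}w_K(p).
$$
By (3.1), a sufficiently large $n_j$ satisfies (3.7). Kolmogorov's extension theorem completes the proof of (a).

(b) Put $R_0:=1$. Given $R_{j-1}$, choose $\ell_j$ with
$$
\ell_j\ge4^j(2R_{j-1}+1)^2,\qquad 4R_{j-1}/\ell_j<\gamma-\varepsilon .
$$
Then choose $M_j$ so large that $\mathbb EG\ge p+\varepsilon$ in Lemma 3.2(iv), with $\ell=\ell_j$ and $R=R_{j-1}$. Let $\Sigma_j$ be the corresponding shuffle, with parameters $n_j$ and $L_j$, and put $R_j:=R_{j-1}+2L_j$. Different shuffles use independent noise. Define
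$$
\Gamma_j:=\Sigma_1\circ\dots\circ\Sigma_j,\qquad X^{(j)}:=\Gamma_j(\xi),
$$
where $\Gamma_0$ is the identity. Thus the coarsest shuffle is applied first.

The map $\Gamma_j$ permutes the terms, moving each by at most $R_j$. Its output at any site depends only on the input and the noise within distance $R_j$. Each $X^{(j)}$ is a stationary coding of independent identically distributed variables. By Lemma 3.2(i), it is $K$-tuplewise independent with marginal $F$.

Write $Z:=\Sigma_j(\xi)$, so that $X^{(j)}=\Gamma_{j-1}(Z)$ and $X^{(j-1)}=\Gamma_{j-1}(\xi)$. We draw three conclusions from Lemma 3.2.

1. The terms $X^{(j)}_1,\dots,X^{(j)}_{n_j}$ are the terms of $Z$ on a random set $D$ of the kind allowed in (iv). Hence $X^{(j)}$ satisfies the $j$-th inequality in (3.7).
2. Since $\ell_j\ge3R_{j-1}$, assertion (ii) shows that any $R_{j-1}$ consecutive terms have the same law in $X^{(j)}$ as in $X^{(j-1)}$.
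3. Apply $\Gamma_{j-1}$, with the same noise, to both sequences in (iii). This gives a stationary coupling of $X^{(j)}$ and $X^{(j-1)}$ whose probability of disagreement at a site is at most $(2R_{j-1}+1)\ell_j^{-1/2}\le2^{-j}$.

By conclusion 2, every finite-dimensional distribution of $X^{(j)}$ is eventually constant in $j$. The limits define a strictly stationary, $K$-tuplewise independent sequence $X$ with marginal $F$. Its law agrees with that of $X^{(j)}$ on $R_j\ge n_j$ consecutive terms, so conclusion 1 gives (3.7).

It remains to prove that $X$ is Bernoulli. For stationary sequences over a fixed finite alphabet, the distance $\bar d$ is the least probability of disagreement at a site in a stationary coupling. It is a complete metric, and convergence in it implies convergence of finite-dimensional distributions. We use three theorems of Ornstein [13], in which infinite entropy is allowed:

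- factors of Bernoulli shifts are Bernoulli;
- $\bar d$-limits of Bernoulli sequences over a finite alphabet are Bernoulli;
- a system generated by an increasing sequence of Bernoulli factors is Bernoulli.

Let $\psi$ be a measurable map from $\mathcal X$ to a finite set. The sequences $(\psi(X^{(j)}_i))_i$ are Bernoulli by the first theorem. By conclusion 3, they converge in $\bar d$, and their limit must be $(\psi(X_i))_i$. This limit is Bernoulli by the second theorem. Finally, let $\psi$ run through an increasing sequence of finite partitions which generates the Borel sets of $\mathcal X$, and apply the third theorem. ∎

## 4 Estimation of high-order components

We still owe the proof of Proposition 1.3. It is related to the structure theorems for Boolean functions of almost low degree, due to Kindler and Safra [11] on the cube, Dinur, Filmus and Harsha [7] on the biased cube, and Keller and Klein [10] on the slice. Symmetry permits a direct argument with explicit constants for every marginal. The use of Markov's polynomial inequality in the next lemma goes back to Nisan and Szegedy [12].

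**Lemma 4.1.** *Let $r=K^2+1$, and let $u\colon\{0,1\}^r\to\{0,1\}$ have the multilinear expansion $u(z)=\sum_A\Delta_A\prod_{i\in A}z_i$. If $u(e_i)\ne u(0)$ for every unit vector $e_i$, then $\Delta_A\ne0$ for some $A$ with $K<|A|\le2K$.*

*Proof.* Suppose otherwise, and let $P$ be the part of the expansion of degree at most $K$. Then $P=u$ at all points with at most $2K$ ones. The multilinear reduction of $P^2-P$ vanishes at these points and has degree at most $2K$. By induction on their degree, all its coefficients vanish. So $P$ takes only the values $0$ and $1$ on the whole cube.

By multilinearity, $Q(t):=P(t,\dots,t)$ then maps $[0,1]$ into $[0,1]$. Since $Q$ has degree at most $K$, Markov's inequality gives $|Q'(0)|\le K^2$. However, $|Q'(0)|=\bigl|\sum_i(u(e_i)-u(0))\bigr|=r$, a contradiction. ∎

*Proof of Proposition 1.3.* We may assume that $\sigma^2:=p(1-p)>0$. Put
$$
r:=K^2+1,\qquad m:=2r-1\le n,\qquad \alpha:=\frac{\sigma^2}{2m},\qquad W:=\sum_{k>K}W_k(f).
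$$
Choose $m$ disjoint subsets of $\{1,\dots,n\}$ of size $\lfloor n/m\rfloor\ge n/(2m)$, and call them *slots*. A *spare* is an independent sample from $F$ of this size.

Take one spare. Let $c_0:=f(\xi_1,\dots,\xi_n)$, and let $c_a$ be the value of $f$ after the spare has replaced the content of slot $a$. Each $c_a$, $0\le a\le m$, is obtained by omitting one of $m+1$ independent, identically distributed groups of observations. Since $f$ is symmetric, $(c_0,\dots,c_m)$ is exchangeable.

A uniform subset of any given positive size meets the first slot with probability at least $1/(2m)$. Hence (1.2) gives
$$
\mathbb P(c_0\ne c_1)=2\sum_{S\text{ meets slot }1}\|\varphi_{|S|}\|_2^2\ \ge\ \frac{\sigma^2}m=2\alpha .
$$
If $c_0\ne c_1$, then one of these two values differs from at least $r$ of the $2r$ values $c_0,\dots,c_m$. Call the spare *effective* if $c_a\ne c_0$ for at least $r$ slots $a$. By exchangeability, it is effective with probability at least $\alpha$. Consequently, with probability at least $\alpha/2$, its conditional probability of being effective given $\xi$ is at least $\alpha/2$.

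Now take $q:=\lceil8r/\alpha\rceil$ independent spares. For such $\xi$, the number of effective spares is binomial with mean at least $4r$. By Chebyshev's inequality, it is at least $r$ with probability at least $1/2$. Altogether, there are $r$ effective spares with probability at least $\alpha/4$.

On this event, we can match $r$ effective spares, one after another, to distinct slots, so that each single replacement changes the value of $f$. Performing all subsets of these $r$ replacements defines a function $u$ as in Lemma 4.1. There is therefore a matching $A$ of slots and spares, with $K<|A|\le2K$, for which
$$
\Delta_A:=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f\bigl(\xi\text{ with the replacements in }A'\bigr)\ne0 .
$$

On the other hand, fix a matching $A$ of such a size and insert (1.2) into this sum. The terms in which $S$ misses a slot of $A$ cancel. Every other $S$ gives $2^{|A|}$ terms, and all these terms are orthogonal because they involve distinct sets of observations. Since $\Delta_A$ is an integer,
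$$
\mathbb P(\Delta_A\ne0)\le\mathbb E\Delta_A^2=2^{|A|}\sum_{S\text{ meets every slot of }A}\|\varphi_{|S|}\|_2^2\ \le\ 4^KW .
$$
There are at most $(mq)^{2K}$ such matchings, so
$$
\frac\alpha4\le(2mq)^{2K}\,W .
$$
Finally, $m\le3K^2$ and $r\le2K^2$. These bounds give $\alpha/4\ge\sigma^2/(24K^2)$ and $q\le97K^4/\sigma^2$, whence $2mq\le(3K)^6/\sigma^2$. Therefore $W\ge\bigl(\sigma^2/(3K)^6\bigr)^{2K+1}$, as claimed. ∎
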